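\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\myproof}{\noindent{\bf Proof:\ \ }}
\newcommand{\myqed}{\ \mbox{$\diamond$}\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\NUW}{{\sc Necessary Utilitarian Welfare}}
\newcommand{\MUW}{{\sc Minimum Utilitarian Welfare}}
\begin{document}

\title{Minimum Welfare of Sequential Allocation\\ with Few Utility Values or Few Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In sequential allocation, a policy says which agent picks the next item.
Aziz, Kalinowski, Walsh and Xia left open the complexity of deciding whether
every policy achieves a given utilitarian welfare when agents have additive
utilities and pick sincerely. We prove that this is coNP-complete, and ask how
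well the minimum welfare can be approximated. Suppose utilities come from a
fixed finite set $V$ of non-negative integers, and each agent breaks ties in
her own given order. Unless P${}={}$NP, no polynomial time algorithm has a
better approximation ratio than the one that gives every turn to the agent
with the least total utility. We determine this ratio for every $V$. It is $k$
for $\{0,\ldots,k\}$ and $(1+o(1))\sqrt{k/2}$ for $\{1,\ldots,k\}$. With $n$
agents and $m$ items, the Exponential Time Hypothesis rules out an exact
algorithm running in time $f(n)m^{o(n)}$. Nevertheless, for arbitrary
non-negative utilities, ratio $1+\eps$ can be achieved in time
$(n/\eps)^{O(n)}$ times a fixed polynomial.
\end{abstract}

\section{Introduction}

Sports drafts, course registration and the division of estates all share out
goods that cannot be split. A common solution is {\em sequential allocation}.
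A {\em policy} lists the agents in some order, possibly with repetitions, and
at each turn the listed agent takes her favourite remaining item. The policy
is often settled by lot, seniority or negotiation, without regard to welfare.

It is then natural to ask how much welfare the act of picking guarantees by
itself. Does {\em every} policy reach an acceptable total utility? If we
cannot compute the worst case, can we estimate it? Does it help if utilities
are reported on a short scale, or if there are only a few agents?

Aziz, Kalinowski, Walsh and Xia (2015) introduced the first of these
questions. They studied possible and necessary welfare, both egalitarian and
utilitarian, for four classes of policies, and classified fifteen of the
sixteen resulting problems. The case left open in their Table~1 is \NUW\ when
all policies are allowed. As far as we know, it has remained open. Their
hardness proofs for necessary welfare rely on policies that must give turns to
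every agent. When all policies are allowed, they show that the {\em maximum}
utilitarian welfare and the minimum {\em egalitarian} welfare are both easy to
compute.

We show that the remaining problem is coNP-complete, and find the exact limit
of efficient approximation for every fixed scale of utilities. The least total
utility of an agent gives a simple upper bound and a simple lower bound on the
minimum welfare. Neither bound looks at the agents' rankings. Our main result
(Theorem~\ref{gap}) is that, on any scale with at least three values, it is
NP-hard to tell whether the minimum welfare is close to the one bound or close
to the other. For example, with utilities in $\{1,2,3\}$ the best ratio
achievable in polynomial time is $4/3$, and with utilities in $\{0,1,2\}$ it
is $2$, unless P${}={}$NP.

This reduction uses many agents, and we show that it has to: there is an
approximation scheme whose running time is exponential only in the number of
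agents. Exact computation remains hard in this parameter, and the natural
dynamic program has an exponent of the optimal order under the Exponential
Time Hypothesis.

\section{Welfare and dictatorship}

We use the model of Aziz {\it et al.} (2015). There are $n$ agents and $m$
items. Agent $i$ has a non-negative integer utility $u_i(j)$ for item $j$, and
utilities are additive. She also has a strict ranking of the items, along
which her utility never increases. The rankings are part of the input, so
different agents may break ties differently. A {\em prefix} of a ranking is a
set consisting of its first few items, possibly none. An item is {\em gone}
once it has been picked.

A policy is any sequence of $m$ agents. Picking is sincere: at her turn, an
agent takes her highest ranked remaining item. The utility of a pick is the
utility of the item to the agent who takes it. The {\em welfare} of a policy
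is the sum of the utilities of its picks, and $\mu$ denotes the minimum
welfare over all policies.

A {\em dictatorship} gives all $m$ turns to one agent. The least welfare of a
dictatorship is $am$, where
\[
a=\frac1m\min_i\sum_j u_i(j).
\]
The number $a$ also gives a lower bound. Suppose all utilities lie in
$V=\{v_0<v_1<\cdots<v_r\}$, and put $k=v_r$. For $v_0\le a\le k$ define
\[
x_l=\max\Bigl\{0,\frac{a-v_l}{k-v_l}\Bigr\}\quad(0\le l<r),
\qquad
\phi_V(a)=v_0+\sum_{l=0}^{r-1}(v_{l+1}-v_l)\,x_l .
\]

\begin{theorem}\label{bounds}
If all utilities lie in $V$, then $\phi_V(a)\le\mu/m\le a$.
\end{theorem}
\myproof
A dictatorship gives the upper bound. If an agent has $c$ items of utility
greater than $v_l$, then $am\le kc+v_l(m-c)$, so $c\ge\lceil x_lm\rceil$. This
holds for every agent. Hence each of the first $\lceil x_lm\rceil$ picks of
any policy has utility greater than $v_l$. If $c_l$ is the number of picks
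with utility greater than $v_l$, the welfare is
$v_0m+\sum_{l<r}(v_{l+1}-v_l)c_l\ge m\phi_V(a)$.
\myqed

If $|V|\le2$, then $\phi_V(a)=a$ and a dictatorship is a worst policy. Suppose
that $|V|\ge3$. The function $\phi_V$ is convex, and linear between
consecutive elements of $V$. It satisfies $\phi_V(v_0)=v_0$ and $\phi_V(k)=k$,
and its initial slope $(v_1-v_0)/(k-v_0)$ is less than one. Therefore
$\phi_V(a)<a$ whenever $v_0<a<k$. Where $\mu$ falls between the two bounds
then depends on the rankings.

\begin{example}
There are two items. Agent 1 has utilities $(2,0)$ and agent 2 has utilities
$(1,1)$. With $V=\{0,1,2\}$, Theorem~\ref{bounds} gives $1\le\mu\le2$. If
agent 2 ranks the first item higher, the policy $21$ has welfare $1$. If she
ranks the second item higher, every policy has welfare at least $2$.
\end{example}

Welfare is low in this example when an indifferent agent removes what another
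agent wants, and the other agent then takes the leftovers. This cannot beat a
dictatorship if all agents score their rankings in the same way.

\begin{remark}
If all agents derive their utilities from a common scoring vector, such as
Borda or lexicographic scores, then $\mu=am$.
\end{remark}
Indeed, the item taken at turn $t$ is among the top $t$ items of the agent who
takes it. It therefore earns at least the $t$th score, and a dictatorship
earns exactly this at every turn.

\section{Necessary and minimum welfare}

We study the following two problems, always over the class of all policies.

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
\NUW

{\bf Input:} the agents' utilities and rankings, and an integer $t$.

{\bf Question:} Is $\mu\ge t$?
\end{minipage}}

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
\MUW

{\bf Input:} the agents' utilities and rankings.

{\bf Output:} The number $\mu$.
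\end{minipage}}

\medskip
The first problem is in coNP, as a policy with welfare below $t$ is a
counterexample. An algorithm approximates the second within a {\em ratio}
$\rho$ if it returns a number between $\mu$ and $\rho\mu$. Dividing this
number by $\rho$ gives a welfare that every policy achieves. Our algorithms
also return a policy, whilst our lower bounds apply even if only the number is
required.

The lower bounds start from two standard problems. In {\sc Label Cover} we are
given a regular graph with edge set $E$, an alphabet $\Sigma$, and a set of
allowed pairs $C_e\subseteq\Sigma^2$ for each edge $e$. An assignment of
letters to vertices satisfies $e$ if the letters at its two ends form an
allowed pair. For every $\eta>0$ there is a fixed $\Sigma$ for which it is
NP-hard to distinguish instances where some assignment satisfies all edges
from instances where none satisfies more than $\eta|E|$ edges. This follows
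from the PCP theorem and parallel repetition (Arora {\it et al.} 1998; Raz
1998; see Arora and Barak 2009, Chapter~22, for the regular form).

In {\sc Multicoloured Clique} we are given a graph whose vertices form $q$
classes of size $N$, and ask for a clique with one vertex in each class. This
is W[1]-hard in the parameter $q$. Under the Exponential Time Hypothesis
(ETH), it cannot be solved in time $f(q)N^{o(q)}$ for any computable $f$ (Chen
{\it et al.} 2006; Cygan {\it et al.} 2015, Chapters~13 and~14).

\section{Few utility values}

To keep welfare low, we would like indifferent agents to remove a chosen set
of items. However, an agent reaches these items only when everything she ranks
higher is gone. We first isolate this difficulty as a covering problem. A {\em
job} $w$ over a set $\Omega$ is a pair of subsets $P_w,Q_w\subseteq\Omega$. We
think of $Q_w$ as its target, and of $P_w$ as what must be cleared to reach
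the target. For a set $J$ of jobs, let $P(J)=\bigcup_{w\in J}P_w$ and
$Q(J)=\bigcup_{w\in J}Q_w$.

\begin{lemma}\label{jobs}
Fix a rational $0<\delta<1/2$. Given a set $\Omega$ and at most
$\delta|\Omega|$ jobs over it, it is NP-hard to distinguish these two cases.
\begin{description}
\item[Yes:] Some set $J$ of jobs has $Q(J)=\Omega$ and $|P(J)|\le\delta|\Omega|$.
\item[No:] Every set $J$ of jobs has $|Q(J)\setminus P(J)|\le\delta|\Omega|$.
\end{description}
\end{lemma}
\myproof
Put $\lambda=8/\delta^3$. We reduce from {\sc Label Cover} with
$\eta=\delta/(2\lambda^2)$. Let the graph have $N$ vertices. A {\em label} is
a pair consisting of a vertex and a letter.

Let $\theta$ be the power of $1/2$ with $\delta/(2N)<\theta\le\delta/N$. Let
$\mathbb F$ be the smallest field of characteristic two with at least
$N|\Sigma|/\theta$ elements, and fix $H\subseteq\mathbb F$ of size
$\theta|\mathbb F|$. Identify the labels with distinct elements of
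$\mathbb F$. For each label $z$, let
\[
F_z=\{(\alpha,\beta)\in\mathbb F^2:\alpha z+\beta\in H\}.
\]
Under the uniform distribution on $\mathbb F^2$, the events $F_z$ have
probability $\theta$ and are pairwise independent.

Let $\Omega=\mathbb F^2\times E$. For each edge $e$ and each pair in $C_e$, we
create a job $w$. It {\em uses} the two labels $z,z'$ that this pair puts at
the ends of $e$, and has
\[
P_w=(F_z\cup F_{z'})\times E,\qquad Q_w=\mathbb F^2\times\{e\}.
\]
The construction has polynomial size, and the number of jobs is at most
$|\Sigma|^2|E|\le\delta|\Omega|$.

If an assignment satisfies every edge, let $J$ contain the corresponding job
for each edge. Then $Q(J)=\Omega$. These jobs use at most $N$ labels, so
$|P(J)|\le N\theta|\Omega|\le\delta|\Omega|$.

Now suppose no assignment satisfies more than $\eta|E|$ edges. Let $J$ be any
set of jobs, and let $s$ be the number of labels it uses. The number of these
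$s$ events $F_z$ that occur has mean $s\theta$ and variance at most $s\theta$.
If $s\theta\ge1/\delta$, Chebyshev's inequality shows that the probability
that none occurs is at most $\delta$. Then
$|\Omega\setminus P(J)|\le\delta|\Omega|$, and we are done.

Otherwise $s<2N/\delta^2$. Call a vertex heavy if $J$ uses more than $\lambda$
of its labels. There are at most $\delta N/4$ heavy vertices. By regularity,
they meet at most $\delta|E|/2$ edges. Let $E'$ consist of the other edges
that have a job in $J$. Give each vertex one of its used labels, independently
and uniformly at random, or any label if it has none. Each edge of $E'$ is
satisfied with probability at least $1/\lambda^2$. Hence
$|E'|\le\lambda^2\eta|E|=\delta|E|/2$. At most $\delta|E|$ edges therefore
have a job in $J$, and $|Q(J)|\le\delta|\Omega|$.
\myqed

We now show that the two ends of the interval in Theorem~\ref{bounds} are hard
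to tell apart. The reduction uses a chain of types of agents, in which each
type can remove the items that the next type values highly. The items are
arranged in columns. Welfare falls below that of a dictatorship only if
columns are left partly picked when one type hands over to the next.
Lemma~\ref{jobs} controls how many such columns there can be.

\begin{theorem}\label{gap}
Fix a finite set $V$ of at least three non-negative integers, a rational $a$
with $\min V<a<\max V$, and $0<\eps<(a-\phi_V(a))/2$. Among instances with
utilities in $V$ in which the least total utility of an agent is $am$, it is
NP-hard to distinguish
\[
\mu/m\le\phi_V(a)+\eps\qquad\text{from}\qquad\mu/m\ge a-\eps .
\]
This holds even if each agent uses at most two utility values and, when
$a\in V$, all agents have the same total utility.
\end{theorem}
\myproof
Let $h\ge1$ be the least index with $v_h\ge a$, and put $x_h=0$. Then
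$1>x_0>x_1>\cdots>x_h$. Let $d$ be a common denominator of these numbers. We
reduce from Lemma~\ref{jobs} with $\delta\le\eps/(kh(h+1))$.

The set of items is $\Omega\times\{1,\ldots,d\}$. We call
$\{\omega\}\times\{1,\ldots,d\}$ the {\em column} $\omega$. For $0\le l\le h$,
let $A_l=\Omega\times\{1,\ldots,x_ld\}$, so that
\[
A_0\supset A_1\supset\cdots\supset A_h=\emptyset .
\]
An agent of {\em type} $l$ has utility $k$ for the items in $A_l$ and $v_l$
for all others. For $l<h$, she values each column at
$d(kx_l+v_l(1-x_l))=ad$. For $l=h$, she values it at $v_hd\ge ad$, with
equality if $a\in V$.

There is one agent of type $0$, with any ranking consistent with her
utilities. For each $1\le l\le h$ and each job $w$, there is a {\em worker}
$(l,w)$ of type $l$. Her ranking consists of four groups, each of which omits
the items already listed:
\begin{enumerate}
\item the items of $A_l$;
\item the items in the columns of $P_w$, one column after another;
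\item the items of $A_{l-1}$ in the columns of $Q_w$;
\item all other items, one column after another.
\end{enumerate}
This ranking is consistent with her utilities. The instance has polynomial
size, and its utilities have the properties stated in the theorem.

\medskip\noindent{\em The Yes case.}
Let $J$ be as in Lemma~\ref{jobs}. We use rounds $l=h,h-1,\ldots,1$. In round
$l$, the workers $(l,w)$ with $w\in J$ act one after another, each picking
until her first three groups are gone. The agent of type $0$ then takes what
is left.

Since $A_h$ is empty and $Q(J)=\Omega$, all of $A_l$ is gone before round $l$
and all of $A_{l-1}$ is gone after it. Consider a column outside $P(J)$. In
round $l$, it loses exactly its items in $A_{l-1}\setminus A_l$, at utility
$v_l$ each. Its items outside $A_0$ are taken at the end, at utility $v_0$
each. The column contributes
\[
d\Bigl(v_0(1-x_0)+\sum_{l=1}^{h}v_l(x_{l-1}-x_l)\Bigr)=d\,\phi_V(a).
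\]
At most $\delta|\Omega|$ columns lie in $P(J)$, and each contributes at most
$kd$. Thus $\mu/m\le\phi_V(a)+k\delta\le\phi_V(a)+\eps$.

\medskip\noindent{\em The No case.}
Fix any policy. Let $t_l$ be the least number of picks after which $A_l$ is
gone, and put $t_{-1}=m$. Then $0=t_h\le\cdots\le t_0\le t_{-1}$. {\em Stage}
$l$ consists of picks $t_l+1,\ldots,t_{l-1}$. Call a pick by an agent of type
$l'$ {\em cheap} if the item lies outside $A_{l'}$. All other picks have
utility $k$.

In stage $l$, an agent of type $l'<l$ cannot make a cheap pick, because an
item of $A_{l-1}\subseteq A_{l'}$ is still available. A cheap pick in stage
$l$ therefore has utility at least $v_l$. Its item lies outside $A_l$, as
$A_l$ is gone. Suppose all cheap picks from some column, if there are any,
occur in a single stage $l$. Then each item in the column earns at least its
utility to type $l$, and the column contributes at least $ad$.

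It remains to count the other columns. Call a column {\em open} at time $t$
if, after $t$ picks, it has had a cheap pick and still contains an item. A
column with cheap picks in two stages is open at one of the $h$ times
$t_{h-1},\ldots,t_0$. Fix such a time $t$. Since $t\le t_0$, every cheap pick
so far was made by a worker, from her group 2, 3 or 4.

Suppose a worker picks from a column in her group 2 or 4, and later picks from
a different column. She ranks the whole of the first column above the later
item, so the first column is gone. Picks from groups 2 and 4 thus account for
at most one open column per worker. There are at most $h\delta|\Omega|$
workers.

Let $J$ be the set of jobs $w$ such that some worker $(l,w)$ has picked from
her group 3 by time $t$. Such a worker ranks every item in the columns of
$P_w$ above that pick. Hence all columns of $P(J)$ are gone. An open column
that has had a pick from group 3 therefore lies in $Q(J)\setminus P(J)$, which
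has size at most $\delta|\Omega|$.

So at most $(h+1)\delta|\Omega|$ columns are open at each of the $h$ times.
All but $h(h+1)\delta|\Omega|$ columns contribute at least $ad$, and the
welfare is at least $(1-h(h+1)\delta)am\ge(a-\eps)m$.
\myqed

This settles the open case of Aziz {\it et al.} (2015), and gives the
approximation threshold for every scale. For $|V|\ge2$, define
\[
\rho(V)=\max_{a\in V,\ a>0}\ \frac{a}{\phi_V(a)} .
\]

\begin{theorem}\label{threshold}
Let utilities be restricted to a fixed finite set $V$ of non-negative
integers. If $|V|\le2$, then \MUW\ and \NUW\ are solvable in polynomial time.
If $|V|\ge3$, then \NUW\ is coNP-complete. In this case, the dictatorship of
least welfare approximates \MUW\ within ratio $\rho(V)$, and achieving any
smaller constant ratio is NP-hard. Both hardness results hold even when all
agents have the same total utility.
\end{theorem}
\myproof
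The case $|V|\le2$ follows from Theorem~\ref{bounds}. Let $|V|\ge3$. The
function $\rho(V)\phi_V(a)-a$ is non-negative on $V$ and linear between
consecutive elements of $V$. It is thus non-negative on $[v_0,k]$, and
Theorem~\ref{bounds} gives $\mu\le am\le\rho(V)\mu$.

Since $\phi_V(v_1)<v_1$, we have $\rho(V)>1$. The maximum defining $\rho(V)$
is therefore attained at some $a\in V$ with $v_0<a<k$. Apply
Theorem~\ref{gap} with this $a$. Asking whether $\mu\ge\lceil(a-\eps)m\rceil$
separates its two cases, with a positive answer exactly in the No case. This
proves coNP-hardness. An approximation with ratio below
$(a-\eps)/(\phi_V(a)+\eps)$ also separates them, and this fraction tends to
$\rho(V)$ as $\eps\to0$.
\myqed

The threshold is easy to evaluate. If $v_0=0$, then $\phi_V(a)\ge v_1a/k$,
with equality at $a=v_1$. Hence $\rho(V)=k/v_1$, and in particular
\[
\rho(\{0,1,\ldots,k\})=k .
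\]
It follows that, for unrestricted utilities, every constant ratio is NP-hard
to achieve.

Excluding zero utilities lowers the threshold to the order of $\sqrt k$. For
$V=\{1,\ldots,k\}$ and $a\in V$, we have
$\phi_V(a)=1+\sum_{v=1}^{a-1}(a-v)/(k-v)$. This gives $\rho(\{1,2,3\})=4/3$.
For $a<k$ it also gives
\[
1+\frac{a(a-1)}{2k}\le\phi_V(a)\le1+\frac{a(a-1)}{2(k-a)} .
\]
The left inequality implies $\phi_V(a)/a\ge\sqrt{2/k}-1/(2k)$. The right
implies $\phi_V(a)\le2+o(1)$ at $a=\lceil\sqrt{2k}\rceil$. Therefore, as
$k\to\infty$,
\[
\rho(\{1,\ldots,k\})=(1+o(1))\sqrt{k/2} .
\]

A fixed scale forces ties, and our reduction chooses how each agent breaks
them. The hardness persists if we leave the scale slightly and remove all
ties.

\begin{remark}
\NUW\ is coNP-complete, and \MUW\ is NP-hard to approximate within any
constant ratio, even when utilities are polynomially bounded and no agent
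values two items equally.
\end{remark}
To see this, add $(m-s)/m^2$ to each agent's utility for her $s$th item. Every
policy returns the same allocation as before, and its welfare rises by less
than one. The gap in Theorem~\ref{gap} is linear in $m$, so it survives.
Multiplying by $m^2$ restores integer utilities.

\section{Few agents}

We now allow arbitrary non-negative integer utilities, given in binary, and
consider the dependence on $n$. A simple dynamic program, similar to those
used for manipulation by Xiao and Ling (2019) and Flammini and Gilbert (2019),
handles any fixed number of agents.

\begin{theorem}\label{dp}
\MUW\ can be solved in time $(m+1)^n$ times a fixed polynomial in the input
size.
\end{theorem}
\myproof
At any time, take for each agent the prefix ending at her latest pick, or the
empty prefix if she has not picked. The set of items that are gone is the
union of these prefixes. There are thus at most $(m+1)^n$ such sets. From each
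set other than the set of all items, draw one arc for each agent. It adds her
next pick, and its length is the utility of that pick. In this acyclic graph,
$\mu$ is the distance from the empty set to the set of all items.
\myqed

Under ETH, the exponent has to be linear in $n$, on every scale for which the
problem is hard at all.

\begin{theorem}\label{eth}
Let utilities be restricted to a fixed finite set $V$ of at least three
non-negative integers. Then \NUW\ is co-W[1]-hard in the parameter $n$. Under
ETH, it cannot be solved in time $f(n)m^{o(n)}$ for any computable $f$.
\end{theorem}
\myproof
We reduce from {\sc Multicoloured Clique}. Number the vertices of each class
$0,\ldots,N-1$, and put $b=q(N-1)$. We introduce non-negative integer
variables $y_i,z_i$ for each class $i$, and two kinds of clauses. For each $i$
and $1\le s\le N-1$, there is a clause
\[
(y_i\ge s)\vee(z_i\ge N-s).
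\]
For each non-adjacent pair consisting of vertex $s$ of class $i$ and vertex
$s'$ of class $i'\ne i$, there is a clause
\[
(y_i\ge s+1)\vee(z_i\ge N-s)\vee(y_{i'}\ge s'+1)\vee(z_{i'}\ge N-s').
\]
The clauses of the first kind hold iff $y_i+z_i\ge N-1$ for all $i$. If the
variables also sum to at most $b$, all these inequalities are equalities. A
clause of the second kind then says that $y_i\ne s$ or $y_{i'}\ne s'$. So
there is a multicoloured clique iff the clauses have a solution of sum at most
$b$.

Let $\alpha=v_1-v_0$ and $\beta=v_2-v_1$. Each clause is represented by
$\alpha b+1$ {\em clause items}. Each variable has its own $b+1\ge N$ items,
called {\em tolls}, and its own worker, who has utility $v_1$ for every item.
The worker for a variable $z$ ranks her first toll, then the items of the
clauses containing $(z\ge1)$, then her second toll, then the items of the
clauses containing $(z\ge2)$, and so on through all her tolls. All other items
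come last. One further agent has utility $v_2$ for clause items and $v_0$ for
tolls. Thus $n=2q+1$, and $m$ is polynomial in $qN$.

Let $W_0$ be $v_1$ times the number of clause items plus $v_0$ times the
number of tolls. If the workers take $T$ tolls and the further agent takes $C$
clause items, the welfare is $W_0+\alpha T+\beta C$. We claim that
$\mu\le W_0+\alpha b$ iff the clauses have a solution of sum at most $b$.

Given such a solution, let the workers act one after another. The worker for a
variable with value $s$ picks until everything ranked above her $(s+1)$th toll
is gone. This removes all clause items and at most $b$ tolls. The further
agent takes the rest, so $T\le b$ and $C=0$.

Conversely, suppose a policy has $\alpha T+\beta C\le\alpha b$. Then $T\le b$
and $C\le\alpha b$, so some item of each clause is taken by a worker. Stop the
policy just after the last clause item is picked. The further agent has not
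yet taken a toll, so at most $b$ tolls are gone. Every worker thus still has a
toll of her own available, and has taken only her own tolls and items of
clauses that mention her variable. Set each variable to the number of tolls
its worker has taken. The sum is at most $b$. The worker for $z$ takes an item
of a clause containing $(z\ge s)$ only after her first $s$ tolls. Hence every
clause is satisfied.

This proves the claim. There is no multicoloured clique iff
$\mu\ge W_0+\alpha b+1$, and both statements follow as $n=2q+1$.
\myqed

If we accept a small error, however, $n$ can be removed from the exponent of
$m$. It is not enough to round the lengths of the prefixes in
Theorem~\ref{dp}. An agent's prefix may have been cleared cheaply by others,
whilst its next item is worth a great deal to her. Instead, we order the
agents by the utility of their latest picks, and round only the number of
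items that each adds to those before her.

\begin{theorem}\label{scheme}
For arbitrary non-negative integer utilities and rational $0<\eps\le1/2$, a
policy with welfare at most $(1+\eps)\mu$ can be found in time
$(n/\eps)^{O(n)}$ times a fixed polynomial in the input size.
\end{theorem}
\myproof
We achieve ratio $1+4\eps$, which suffices after rescaling $\eps$. Let
$\tau=\min_i\max_ju_i(j)$. The first pick and a dictatorship show that
$\tau\le\mu\le m\tau$. If $\tau=0$, we return this dictatorship. We may also
assume $m\ge2$.

\medskip\noindent{\em Rounding.}
The {\em levels} are the numbers $(\eps\tau/m)(1+\eps)^e$ for $e=0,1,\ldots$,
up to the first that is at least $m\tau$. There are
$L=O(\eps^{-1}\log(m/\eps))$ of them. Let $\hat u_i(j)$ be the least level
that is at least $u_i(j)$, or $\infty$ if there is none. We keep the original
rankings, which are consistent with $\hat u$. Fix a policy $\pi$ of welfare
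$\mu$. None of its picks has utility above $m\tau$, so its welfare $\hat W$
under $\hat u$ satisfies
\[
\hat W\le(1+\eps)\mu+\eps\tau\le(1+2\eps)\mu .
\]
Put $\gamma=\eps/(nL)$. Let $G$ consist of $0$ and the numbers
$\lfloor(1+\gamma)^e\rfloor$ for $e=0,1,\ldots$, up to the first that is at
least $m$. Then $|G|=O(\gamma^{-1}\log m)$. For each integer $0\le c\le m$,
some $g\in G$ has $c\le g\le(1+\gamma)c$.

\medskip\noindent{\em Plans.}
A {\em plan} $R$ consists of an order of the agents and a prefix $R_i$ of each
agent's ranking. When discussing a plan, we number the agents in its order.
Its {\em cover} is $\bigcup_iR_i$. To execute it, we let each agent in turn
pick until her prefix is gone. If a set $S$ is gone at the start, the total
rounded utility of these picks is
\[
\mathrm{cost}(S,R)=\sum_i\ \sum_{j\in R_i\setminus(S\cup R_1\cup\cdots\cup R_{i-1})}\hat u_i(j).
\]
Enlarging $S$ cannot increase this cost.

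We use only plans of the following form. Choose for each agent a {\em price}
$p_i$, which is a level or $\infty$, and a {\em count} $g_i\in G$. Order the
agents so that $p_1\le\cdots\le p_n$, breaking ties in a fixed way. Let $B_i$
be the prefix $\{j:\hat u_i(j)>p_i\}$, and let $K_0=\bigcup_iB_i$. For
$i=1,\ldots,n$, let $D_i$ consist of the $g_i$ items outside $K_{i-1}$ that
agent $i$ ranks highest, or all of them if there are fewer. Put
$K_i=K_{i-1}\cup D_i$. Finally, let $R_i$ be the shortest prefix containing
$B_i\cup D_i$.

We have $R_i\subseteq K_i$, and the cover of the plan is $K_n$. If
$S\supseteq K_0$, then executing the plan from $S$ makes agent $i$ take
exactly $D_i\setminus S$. These items lie outside $B_i$. With the convention
$\infty\cdot0=0$, we obtain
\begin{equation}\label{cost}
\mathrm{cost}(S,R)\le\sum_ip_i\,|D_i\setminus S|\qquad\text{whenever }S\supseteq K_0 .
\end{equation}

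\medskip\noindent{\em The algorithm.}
Form the complete directed graph on these plans. The arc from $R$ to $R'$ has
length $\mathrm{cost}(\bigcup_iR_i,R')$. Find a shortest path from the empty
plan, which has all prices $\infty$ and all counts $0$, to a plan that covers
every item. Execute the plans on this path in order. After each plan, at least
its cover is gone. The result is therefore a complete policy whose welfare is
at most the length of the path.

There are at most $((L+1)|G|)^n=(n\eps^{-1}\log m)^{O(n)}$ plans. For any
constant $c$, we have $(\log m)^{cn}\le(cn)^{2cn}$ if $\log m\le(cn)^2$, and
$(\log m)^{cn}\le(\log m)^{\sqrt{\log m}}=O(m)$ otherwise. This gives the
stated running time.

\medskip\noindent{\em A short path exists.}
Let $S_t$ be the set of items gone after $t$ picks of $\pi$. An agent's price
at time $t$ is the rounded utility of her latest pick among these, or $\infty$
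if she has none. Divide the times $1,\ldots,m$ into maximal intervals, called
{\em phases}, on which all prices are constant. Prices never rise, and each
phase starts with a fall in one of them. So there are at most $nL$ phases.

Consider a phase $\{s+1,\ldots,t\}$. We build a plan using its prices. Each
agent with finite price $p_i$ made a pick of rounded utility $p_i$ at time
$s+1$ or earlier, and $B_i$ was gone before that pick. Hence
$K_0\subseteq S_s$.

Let $\Pi_i$ be the prefix ending at agent $i$'s latest pick up to time $t$, or
the empty prefix if there is none. Then $S_t=\bigcup_i\Pi_i$. We choose the
counts in order. Given $K_{i-1}$, put $C_i=\Pi_i\setminus K_{i-1}$ and choose
$g_i\in G$ with $|C_i|\le g_i\le(1+\gamma)|C_i|$. Because $\Pi_i$ is a prefix,
$C_i\subseteq D_i$. Therefore $K_i$ contains $\Pi_1,\ldots,\Pi_i$, and the
cover of the plan contains $S_t$.

The sets $C_i$ are disjoint subsets of $S_t$. Suppose that $j\in C_i$ is taken
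by agent $i'$ under $\pi$. Then $j\in\Pi_{i'}$ and $j\notin K_{i-1}$, so
$i'\ge i$. It follows that $\hat u_{i'}(j)\ge p_{i'}\ge p_i$. In other words,
every item of $C_i$ earns rounded utility at least $p_i$ under $\pi$. By
(\ref{cost}),
\[
\mathrm{cost}(S_s,R)\le\sum_ip_i\,|C_i\setminus S_s|+\gamma\sum_ip_i\,|C_i|
\le\hat W_{s,t}+\gamma\hat W,
\]
where $\hat W_{s,t}$ is the total rounded utility of picks $s+1,\ldots,t$ of
$\pi$.

Start from the empty plan and visit the plans of the phases in order. The
cover of the plan preceding phase $\{s+1,\ldots,t\}$ contains $S_s$, so the
next arc has length at most $\hat W_{s,t}+\gamma\hat W$. The last plan covers
every item. The length of this path is at most
\[
(1+nL\gamma)\hat W\le(1+\eps)(1+2\eps)\mu\le(1+4\eps)\mu ,
\]
as required.
\myqed

The exponent of $1/\eps$ here also has the optimal order. With utilities in
$\{0,1,2\}$, the integer $\mu$ is at most $2m$, so an approximation with
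$\eps=1/(2m+1)$ determines it. By Theorem~\ref{eth}, ETH therefore excludes
any scheme running in time $f(n)(m/\eps)^{o(n)}$.

\section{Other related work}

Brams and King (2005) characterize the outcomes of sincere picking by an
ordinal notion of efficiency. Bouveret and Lema\^itre (2016) relate these
outcomes to Pareto efficiency under additive utilities. Our results measure
how hard it is to find the worst such outcome. Aziz, Walsh and Xia (2015) ask
which items an agent possibly or necessarily receives. Their problems are the
starting point of the hardness proofs for necessary welfare in Aziz {\it et
al.} (2015), which all concern restricted classes of policies.

Other work evaluates a policy without fixing the utilities. Bouveret and Lang
(2011) and Kalinowski, Narodytska and Walsh (2013) seek the policy with the
best expected welfare. Celine, Suksompong and Yuen (2025) compare recursively
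balanced policies by their worst case egalitarian welfare and maximin share
guarantees. By comparison, we fix the instance and take the worst case over
policies. For the problem of finding an agent's best manipulation of a fixed
policy, Xiao and Ling (2019) and Flammini and Gilbert (2019) give polynomial
time algorithms for any fixed number of agents, and the latter also prove
W[1]-hardness results.

Our reductions borrow several ideas. The problem in Lemma~\ref{jobs} is a
relative of {\sc Red-Blue Set Cover} (Carr {\it et al.} 2000; see
Chlamt\'a\v{c}, Makarychev and Vakilian 2023 for later work). The connection
of such problems with {\sc Label Cover} is well known (Carr {\it et al.} 2000;
Dinur and Safra 2004). Widening a gap by replacing each choice with a
pseudorandom set is in the spirit of the use of dispersers by Umans (1999).
Encoding a vertex by two opposed thresholds, as in Theorem~\ref{eth}, is
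familiar from hardness proofs for boxes in high dimension (Giannopoulos {\it
et al.} 2012).

\section{Conclusions}

We have shown that \NUW\ over all policies is coNP-complete, which fills the
open entry in the classification of Aziz {\it et al.} (2015). On any fixed
scale of utilities, the dictatorship of least welfare has the best
approximation ratio available in polynomial time, unless P${}={}$NP. With few
agents, any desired accuracy can be achieved. Table~\ref{summary} collects the
results for different scales.

\begin{table}[htb]
\centering
\begin{tabular}{|l|c|c|}\hline
utilities & necessary welfare & best ratio for minimum welfare\\ \hline
common scoring vector & P & $1$\\ \hline
fixed $V$, $|V|\le2$ & P & $1$\\ \hline
fixed $V$, $|V|\ge3$ & coNP-complete & $\rho(V)>1$\\ \hline
$\{0,\ldots,k\}$, fixed $k\ge2$ & coNP-complete & $k$\\ \hline
$\{1,\ldots,k\}$, fixed $k\ge3$ & coNP-complete & $(1+o(1))\sqrt{k/2}$\\ \hline
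unrestricted & coNP-complete & no constant\\ \hline
\end{tabular}
\caption{Utilitarian welfare over all policies. Ratios are for polynomial time
algorithms, supposing P${}\ne{}$NP.}\label{summary}
\end{table}

Several questions remain. What are the thresholds on a fixed scale when the
policy must be balanced or recursively balanced? Do they change if all agents
must break ties in the same order? For fixed $\eps$, can the factor $n^{O(n)}$
in Theorem~\ref{scheme} be reduced to $2^{O(n)}$?

\section{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Arora, S., and Barak, B. 2009. {\em Computational Complexity: A Modern
Approach}. Cambridge University Press.

Arora, S.; Lund, C.; Motwani, R.; Sudan, M.; and Szegedy, M. 1998. Proof
verification and the hardness of approximation problems. {\em Journal of the
ACM} 45(3).

Aziz, H.; Kalinowski, T.; Walsh, T.; and Xia, L. 2015. Welfare of sequential
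allocation mechanisms for indivisible goods. arXiv:1511.08280. (Cited as Aziz
{\it et al.} 2015.)

Aziz, H.; Walsh, T.; and Xia, L. 2015. Possible and necessary allocations via
sequential mechanisms. In {\em Proc.\ IJCAI}.

Bouveret, S., and Lang, J. 2011. A general elicitation-free protocol for
allocating indivisible goods. In {\em Proc.\ IJCAI}.

Bouveret, S., and Lema\^itre, M. 2016. Efficiency and sequenceability in fair
division of indivisible goods with additive preferences. arXiv:1604.01734.

Brams, S. J., and King, D. L. 2005. Efficient fair division: Help the worst
off or avoid envy? {\em Rationality and Society} 17(4).

Carr, R. D.; Doddi, S.; Konjevod, G.; and Marathe, M. 2000. On the red-blue
set cover problem. In {\em Proc.\ SODA}.

Celine, K. F.; Suksompong, W.; and Yuen, S. M. 2025. Comparing the fairness of
recursively balanced picking sequences. arXiv:2512.17604.

Chen, J.; Huang, X.; Kanj, I. A.; and Xia, G. 2006. Strong computational lower
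bounds via parameterized complexity. {\em Journal of Computer and System
Sciences} 72(8).

Chlamt\'a\v{c}, E.; Makarychev, Y.; and Vakilian, A. 2023. Approximating
red-blue set cover and minimum monotone satisfying assignment.
arXiv:2302.00213.

Cygan, M.; Fomin, F. V.; Kowalik, \L.; Lokshtanov, D.; Marx, D.; Pilipczuk,
M.; Pilipczuk, M.; and Saurabh, S. 2015. {\em Parameterized Algorithms}.
Springer.

Dinur, I., and Safra, S. 2004. On the hardness of approximating label-cover.
{\em Information Processing Letters} 89(5).

Flammini, M., and Gilbert, H. 2019. Parameterized complexity of manipulating
sequential allocation. arXiv:1909.08920.

Giannopoulos, P.; Knauer, C.; Wahlstr\"om, M.; and Werner, D. 2012. Hardness
of discrepancy computation and $\eps$-net verification in high dimension. {\em
Journal of Complexity} 28(2).

Kalinowski, T.; Narodytska, N.; and Walsh, T. 2013. A social welfare optimal
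sequential allocation procedure. In {\em Proc.\ IJCAI}.

Raz, R. 1998. A parallel repetition theorem. {\em SIAM Journal on Computing}
27(3).

Umans, C. 1999. Hardness of approximating $\Sigma_2^p$ minimization problems.
In {\em Proc.\ FOCS}.

Xiao, M., and Ling, J. 2019. Algorithms for manipulating sequential
allocation. arXiv:1909.06747.

\endgroup
\end{document}
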